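\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}.\ }
\newcommand{\proofof}[1]{\par\medskip\noindent\textbf{\emph{Proof of #1}}\par\nopagebreak\noindent}
\title{Studentized processes of non-degenerate $U$-statistics with one heavy tail:\\ necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a non-degenerate $U$-statistic of order $m\geq2$ whose kernel is integrable and has a square integrable negative part. We prove that its jackknife Studentized version is asymptotically standard normal if and only if the first projection of the kernel is in the domain of attraction of the normal law and the other $m-1$ conditional expectations obey explicit tail bounds. The same conditions characterize the uniform approximation of the Studentized process by a Wiener process, and every other integrable limit law has a negative mean. The characterization also holds for non-degenerate kernels with $\frac43$ moments. In particular $\frac43$, and nothing smaller, can replace the exponent $\frac53$ in a theorem of Nasari. A single example shows that the characterization fails if either of the exponents $2$ and $\frac43$ is lowered.
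\end{abstract}

\section{Introduction and Background}

Throughout, $X_1,X_2,\ldots$ are i.i.d.\ real random variables, $m\geq2$ is fixed, and $h$ is a symmetric Borel function of $m$ variables with $\E|h|<\infty$. Inside $\E$ and $\PP$, a function written without arguments is evaluated at $X_1,X_2,\ldots$. With $X_I=(X_i)_{i\in I}$, Hoeffding's \cite{hof} estimator of $\theta=\E h$ is
$$U_n=U_n(h)=\binom nm^{-1}\sum_{I\subset\{1,\ldots,n\},\ |I|=m}h(X_I).$$
For $1\leq k\leq m$ we put
$$h_k(y_1,\ldots,y_k)=\E h(y_1,\ldots,y_k,X_{k+1},\ldots,X_m),\qquad \tilde h_1=h_1-\theta,$$
and the subscript $k$ has the same meaning for other kernels. We call $h$ \emph{non-degenerate} if $\PP(\tilde h_1\neq0)>0$.

Let $U^i_{n-1}$ be the $U$-statistic of the sample $X_1,\ldots,X_n$ with $X_i$ deleted. The jackknife normalizer and the Studentized process are
$$J_n=J_n(h)=\Big(n(n-1)\sum_{i=1}^n(U^i_{n-1}-U_n)^2\Big)^{1/2},\qquad
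T_n(t)=\frac{[nt]\,(U_{[nt]}-\theta)}{J_n},$$
for $0\leq t\leq1$, with $T_n(t)=0$ if $[nt]<m$ or $J_n=0$.

\head{Definition} A non-constant integrable random variable $Y$ belongs to the domain of attraction of the normal law, $Y\in DAN$, if its independent copies satisfy $B_n^{-1}\sum_{i=1}^n(Y_i-\E Y)\to_dN(0,1)$ for some norming constants $B_n>0$.

\head{Remark 1} We use the following classical facts (cf.\ Feller \cite{fel}, Section XVII.5). A non-constant $Y$ is in $DAN$ if and only if
\begin{equation}\label{levy}
x^2\,\PP(|Y|>x)=o\big(\E Y^2\one_{(|Y|\leq x)}\big),\qquad x\to\infty.
\end{equation}
The sequence $B_n$ is then regularly varying with index $\frac12$, and $B_n/\sqrt n$ is bounded away from zero. If moreover $\E Y^2=\infty$, any $B_n\to\infty$ with $n\E Y^2\one_{(|Y|\leq B_n)}\sim B_n^2$ will serve. From now on $B_n$ refers to $Y=\tilde h_1(X_1)$.

\medskip
For sums, the question of when Studentization gives a standard normal limit was settled by Gin\'e, G\"otze and Mason \cite{ggm}.

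\head{Theorem A} \emph{Let $Y_1,Y_2,\ldots$ be i.i.d.\ and non-constant. Student's statistic based on $Y_1,\ldots,Y_n$ converges in distribution to $N(0,1)$ if and only if $Y_1\in DAN$ and $\E Y_1=0$.}

\medskip
Cs\"org\H{o}, Szyszkowicz and Wang \cite{cs3,cs4} added functional statements to this equivalence. We need one of them, together with Raikov's theorem, in the form recorded as Lemma A and Corollary A in \cite{nas}.

\head{Lemma A} \emph{If $\tilde h_1(X_1)\in DAN$, then $B_n^{-2}\sum_{i=1}^n\tilde h_1^2(X_i)\to_P1$. Moreover, the sequence $(X_i)$ and a standard Wiener process $W$ can be defined on one probability space in such a way that}
$$\sup_{0\leq t\leq1}\Big|B_n^{-1}\sum_{i=1}^{[nt]}\tilde h_1(X_i)-n^{-1/2}W(nt)\Big|=o_P(1).$$

Our starting point is the Main Theorem of Nasari \cite{nas}, which carries the direct half of these results over to $U$-statistics.

\head{Theorem B} \emph{If $\E|h|^{5/3}<\infty$ and $\tilde h_1(X_1)\in DAN$, then, on a suitable probability space, $\sup_{0\leq t\leq1}|T_n(t)-n^{-1/2}W(nt)|=o_P(1)$.}

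\head{Remark 2} The display that defines the Studentized process in \cite{nas} has $J_n/\sqrt n$ in its denominator. Corollary 1 of that paper, which says that $J_n/(mB_n)\to_P1$, shows that $J_n$ is intended.

\medskip
Theorem B extends the work of Arvesen \cite{arv} and of Miller and Sen \cite{mil} on square integrable kernels. Without Studentization, less than $\frac53$ moments is known to suffice. If $0<\E\tilde h_1^2<\infty$, the central limit theorem holds when the $k$th Hoeffding projection has $2k/(2k-1)$ moments for each $k\geq 2$ (Koroljuk and Borovskich \cite{kb}, Section 4.2; cf.\ also Gin\'e and Zinn \cite{gz}). For $\tilde h_1(X_1)\in DAN$, Nasari \cite{nas0} proved an invariance principle under $\frac43$ moments with a logarithmic factor. In Remark 3 of \cite{cs8}, which treats $m=2$, the exponent $\frac43$ is described as close to necessary, and the rise to $\frac53$ as the cost of admitting an infinite variance. Recently Jing, Liu, Wang and Zhou \cite{jlwz} obtained the Berry--Esseen rate $n^{-1/2}$ for $T_n(1)$ when $m=2$, $\E|\tilde h_1|^3<\infty$ and $\E|h|^{5/3}<\infty$, and showed that these exponents are optimal for such a bound.

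On the converse side, Theorem A has been extended to independent triangular arrays \cite{llssx} and to random vectors \cite{wz}. These results concern sums. We know of no published converse for Studentized $U$-statistics of order $m\geq2$.

We prove such a converse for all non-degenerate kernels whose negative part $h^-$ is square integrable. This class contains the nonnegative kernels, such as distances, volumes and singular energies. Only integrability is asked of the positive part $h^+$. For each kernel and distribution in the class, we thus determine exactly how far the hypotheses of Theorem B can be relaxed.

\section{Statement of the results}

Convergence in distribution on $(D[0,1],\rho)$ refers to functionals that are continuous in the sup-norm $\rho$ and measurable for the $\sigma$-field generated by the coordinates.

\head{Main Theorem} \emph{Let $h$ be integrable and non-degenerate, and assume at least one of}
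$$\textrm{(I)}\quad\E(h^-)^2<\infty,\qquad\qquad\textrm{(II)}\quad\E|h|^{4/3}<\infty.$$
\emph{Then, as $n\to\infty$, the following statements are equivalent.}
\begin{itemize}
\item[(a)] $\tilde h_1(X_1)\in DAN$, \emph{and}
\begin{equation}\label{tail}
n^k\,\PP\big(|h_k|>n^{k-1}B_n\big)\longrightarrow0\qquad\textit{for }k=2,\ldots,m.
\end{equation}
\item[(b)] $T_n(1)\to_dN(0,1)$.
\item[(c)] $T_n(\cdot)\to_dW(\cdot)$ \emph{on} $(D[0,1],\rho)$, \emph{with $W$ a standard Wiener process.}
\item[(d)] \emph{The sequence $(X_i)$ and a standard Wiener process $W$ can be defined on one probability space in such a way that}
$$\sup_{0\leq t\leq1}\big|T_n(t)-n^{-1/2}W(nt)\big|=o_P(1).$$
\end{itemize}

\head{Remark 3} If $\E\tilde h_1^2<\infty$, then (\ref{tail}) says that $\PP(|h_k|>x)=o(x^{-2k/(2k-1)})$. Under (II) condition (\ref{tail}) is automatic, because for every $c>0$
\begin{equation}\label{fourthirds}
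n^k\,\PP(|h_k|>c\,n^{k-1/2})=o(n^{(2-k)/3}).
\end{equation}
Under (I), none of the $m-1$ conditions in (\ref{tail}) can be omitted (cf.\ the Example at the end of Section 3). Passing to $-h$ shows that $\E(h^+)^2<\infty$ may be assumed in place of (I).

\medskip
Clearly (d)$\Rightarrow$(c)$\Rightarrow$(b). The implication (a)$\Rightarrow$(d) needs neither (I) nor (II). It is a weak-moment, Studentized form of the criterion in \cite{kb}, and follows from a standard truncation.

\head{Theorem 1} \emph{If $h$ is integrable and satisfies} (a), \emph{then $J_n/(mB_n)\to_P1$ and} (d) \emph{holds.}

\medskip
Under (II), the implication (b)$\Rightarrow$(a) reduces to Theorem A. There is no such reduction under (I), since the higher Hoeffding projections may dominate both $U_n-\theta$ and $J_n$. This case is the main contribution of the paper. The proof uses only the sign of the mean of the limit.

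\head{Theorem 2} \emph{Let $h$ be integrable and non-degenerate, with $\E(h^-)^2<\infty$. If $T_n(1)\to_dT$, where $\E|T|<\infty$ and $\E T\geq0$, then} (a) \emph{holds. Consequently, an integrable limit in distribution of $T_n(1)$ is either standard normal or has a strictly negative mean.}

\medskip
In terms of moments we obtain the following upper and lower bounds.

\head{Corollary 1} (i) \emph{For every $m\geq2$, Theorem B is true with $\frac43$ in place of $\frac53$, and false with any smaller exponent.}

(ii) \emph{If an integrable non-degenerate kernel satisfies} (I) \emph{and} (b), \emph{then $\E|h_k|^p<\infty$ whenever $1\leq k\leq m$ and $0<p<2k/(2k-1)$. For $m=2$, every such kernel therefore has all moments of order less than $\frac43$.}

\medskip
Our last theorem shows that the exponents in (I) and (II) are both best possible.

\head{Theorem 3} \emph{For every $m\geq2$ there are a distribution and a non-degenerate kernel with
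$$\E(h^-)^p<\infty\ \text{ for all }0<p<2,\qquad\E|h|^p<\infty\ \text{ for all }0<p<\tfrac43,$$
such that} (b) \emph{and} (c) \emph{hold although $\tilde h_1(X_1)\notin DAN$.}

\head{Remark 4} The idea behind Theorem 2 is that, for a nonnegative kernel, any group of observations that visibly raises $U_n$ also raises $J_n$. Such groups pull the mean of the ratio downwards, and nothing pulls it upwards. To make this precise we use the size-bias identity familiar from Stein's method (cf.\ \cite{gr}) and a self-bounding property (cf.\ \cite{blm}) of the uncentered jackknife. Our deterministic scale is modelled on the $K$-function of Klass \cite{kla}. Truncation of a kernel by the size of its partial integrals comes from work on moment inequalities and strong laws \cite{kn,lz,zha}.

\section{Proofs}

We take $n\geq2m$, and $C$ denotes positive constants that depend only on $m$. For a symmetric kernel $g$ of order $k\leq m$, let
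$$q_i(g)=\binom{n-1}{k-1}^{-1}\sum_{I\subset\{1,\ldots,n\},\ |I|=k,\ i\in I}g(X_I).$$
These row means average to $U_n(g)$, and deleting $X_i$ changes $U_n(g)$ by $\frac{k}{n-k}(U_n(g)-q_i(g))$. Hence
\begin{equation}\label{jack}
J_n^2(g)=\frac{k^2n(n-1)}{(n-k)^2}\sum_{i=1}^n\big(q_i(g)-U_n(g)\big)^2\leq C\sum_{i=1}^nq_i^2(g).
\end{equation}
Hoeffding's variance formula \cite{hof} gives, for any sample size $N\geq k$,
\begin{equation}\label{var}
\Var U_N(g)\leq C\sum_{j=1}^kN^{-j}\,\E g_j^2.
\end{equation}
For $p=1,2$ we also have
\begin{equation}\label{rows}
\E|g|^p<\infty\quad\Longrightarrow\quad\E|q_1(g)-g_1(X_1)|^p\longrightarrow0.
\end{equation}
Indeed, for bounded $g$ this follows from (\ref{var}) given $X_1$, and both $g\mapsto q_1(g)$ and $g\mapsto g_1$ are contractions in $L^p$. In particular $n^{-1}\sum_i|q_i(h)-U_n|\to_P\E|\tilde h_1|$, and the same holds for the kernel $\tilde h_1$ of order one. By the Cauchy--Schwarz inequality, for non-degenerate $h$ there is thus a constant $\kappa>0$ with
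\begin{equation}\label{positive}
\PP\big(\min\{J_n,J_n(\tilde h_1)\}\geq\kappa\sqrt n\big)\longrightarrow1.
\end{equation}

Now let $g$ be integrable and of order $m$. Its $k$th Hoeffding projection $\pi_kg$ is obtained from $g_k$ by centering in each of the $k$ variables, and
$$U_n(g)-\E g=\sum_{k=1}^m\binom mkU_n(\pi_kg).$$
Applying this also to the samples with one point deleted, and using the triangle inequality in $\mathbb{R}^n$, we get
\begin{equation}\label{triangle}
|J_n(g)-mJ_n(\pi_1g)|\leq\sum_{k=2}^m\binom mkJ_n(\pi_kg).
\end{equation}
We measure the size of the $k$th term at the scale $b>0$ by
$$\psi_k(g;n,b)=\E\min\Big\{\frac{n|g_k|}{b},\ \frac{n^{2-k}g_k^2}{b^2}\Big\}.$$

\head{Lemma 1} \emph{For $1\leq k\leq m$ and $\psi_k=\psi_k(g;n,b)$,}
$$n\,\E|U_n(\pi_kg)|+\E J_n(\pi_kg)\leq Cb\,(\psi_k+\psi_k^{1/2}).$$

\proofof{Lemma 1}
Let $\phi$ be a symmetric kernel of order $k$ that is centered in each variable. By (\ref{jack}), $n\E|U_n(\phi)|+\E J_n(\phi)\leq Cn\E|\phi|$. If $\E\phi^2<\infty$, the variables $\phi(X_I)$ are orthogonal, so that
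\begin{equation}\label{ltwo}
n^2\,\E U_n^2(\phi)+\E J_n^2(\phi)\leq Cn^{2-k}\,\E\phi^2.
\end{equation}
Write $g_k=g'+g''$ with $g'=g_k\one_{(|g_k|>n^{k-1}b)}$. Then $n\E|g'|\leq b\psi_k$ and $n^{2-k}\E(g'')^2\leq b^2\psi_k$. Centering in all variables has norm at most $2^k$ on $L^1$ and at most $1$ on $L^2$. Apply the first bound to the centered $g'$, and (\ref{ltwo}) to the centered $g''$. \hfill$\square$

\head{Proposition 1} \emph{Let $a_n>0$ be regularly varying with index $\frac12$, and let $n^k\PP(|h_k|>n^{k-1}a_n)\to0$ for $k=2,\ldots,m$. Then}
$$\max_{m\leq j\leq n}\Big|j(U_j-\theta)-m\sum_{i=1}^j\tilde h_1(X_i)\Big|+\big|J_n-mJ_n(\tilde h_1)\big|=o_P(a_n).$$

\proofof{Proposition 1}
Fix $k\geq2$. There is a regularly varying function $R$ of index $-2k/(2k-1)$ with $R(n^{k-1}a_n)\sim n^{-k}$. The assumption means that
\begin{equation}\label{rv}
\PP(|h_k|>x)=o(R(x)),\qquad x\to\infty.
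\end{equation}
The index lies in $(-2,-1)$, so Karamata's theorem (\cite{fel}, Section VIII.9) gives
$$\E|h_k|\one_{(|h_k|>x)}=o(xR(x)),\qquad\E h_k^2\one_{(|h_k|\leq x)}=o(x^2R(x)).$$
Taking $x=n^{k-1}a_n$ yields $\psi_k(h;n,a_n)\to0$. The assertion about $J_n$ now follows from Lemma 1 and (\ref{triangle}).

Lemma 1 also shows that $\Delta_j=U_j-\theta-\frac mj\sum_{i\leq j}\tilde h_1(X_i)$ satisfies $j\E|\Delta_j|=o(a_j)$. The $\Delta_j$, $j\geq m$, are $U$-statistics with a common kernel, so they form a reverse martingale. We apply Doob's inequality on each block $N\leq j<2N$, with $N=m,2m,4m,\ldots$ not exceeding $n$, and obtain
$$\PP\Big(\max_{m\leq j\leq n}j|\Delta_j|>\varepsilon a_n\Big)\leq\frac{2}{\varepsilon a_n}\sum_NN\,\E|\Delta_N|.$$
This tends to zero because $\sum_Na_N=O(a_n)$ and $a_n\to\infty$. \hfill$\square$

\proofof{Theorem 1}
By (\ref{jack}),
$$J_n^2(\tilde h_1)=\frac n{n-1}\Big\{\sum_{i=1}^n\tilde h_1^2(X_i)-\frac1n\Big(\sum_{i=1}^n\tilde h_1(X_i)\Big)^2\Big\},$$
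so Lemma A gives $J_n(\tilde h_1)/B_n\to_P1$. Proposition 1 with $a_n=B_n$ then shows that $J_n/(mB_n)\to_P1$, and that $T_n(t)-B_n^{-1}\sum_{i\leq[nt]}\tilde h_1(X_i)=o_P(1)$ uniformly in $t$. Now (d) follows from Lemma A. \hfill$\square$

\proofof{Theorem 2}
The proof consists of Propositions 2--5, in all of which $h$ is integrable, non-degenerate and satisfies (I). Write
$$h=u-v,\qquad u=h^++1,\qquad v=h^-+1,$$
so that $u\geq1$ and $\E v^2<\infty$. For $1\leq k\leq m$ and $x>0$ put
$$G_k(x)=\E u_k\one_{(u_k>x)},\qquad H_k(x)=\E\,u_k\min(u_k,x)=\int_0^xG_k(y)\,dy.$$
Each $H_k$ is concave and nondecreasing, and $\psi_k(u;n,b)=n^{2-k}b^{-2}H_k(n^{k-1}b)$. The latter is continuous in $b$ and decreases strictly from $\infty$ to $0$. We may therefore define $b_n$ by
\begin{equation}\label{scale}
\sum_{k=1}^m\psi_k(u;n,b_n)=1,\qquad\text{and put}\qquad x_k=x_k(n)=n^{k-1}b_n.
\end{equation}
From $u_1\geq1$ and $xG_k(x)\leq H_k(x)$ we get
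\begin{equation}\label{apriori}
b_n\geq\sqrt n,\qquad H_k(x_k)\leq n^{k-2}b_n^2,\qquad G_k(x_k)\leq b_n/n.
\end{equation}

The rescaled numerator of $T_n(1)$ is $Z_n=n(U_n-\theta)/b_n$. For the denominator we introduce
\begin{equation}\label{Q}
Q_n=b_n^{-2}\sum_{i=1}^nq_i^2(u)=b_n^{-2}\binom{n-1}{m-1}^{-2}\sum_{i=1}^n\ \sum_{I\ni i,\ I'\ni i}u(X_I)\,u(X_{I'}),
\end{equation}
where $I$ and $I'$ run over the $m$-subsets of $\{1,\ldots,n\}$. Let $Q_n'$ be the part of this sum in which $I\cup I'\subset\{m+1,\ldots,n\}$. Then $Q_n'$ is independent of $X_1,\ldots,X_m$. Since all terms are positive,
\begin{equation}\label{increment}
Q_n-Q_n'\geq q_1^2(u)/b_n^2\geq0.
\end{equation}
The following estimates are proved in the Appendix.

\head{Proposition 2} (i) \emph{The sequences $\E|Z_n|$ and $\E(Z_n^-)^2$ are bounded.}

(ii) \emph{$Q_n=O_P(1)$ and $\E[(Q_n-Q_n')/Q_n]\leq2m^2/n$. In particular, $Q_n-Q_n'=o_P(1)$.}

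(iii) \emph{There is a bounded sequence of constants $c_n$ such that}
$$J_n^2/(m^2b_n^2)=Q_n-c_n+o_P(1).$$

The next identity explains why the bias of $T_n(1)$ has a definite sign.

\head{Proposition 3} \emph{Fix $c\in\mathbb{R}$ and $\eta>0$. Let $f(w)=(\eta+w^+)^{-1/2}$ and $D_n=f(Q_n'-c)-f(Q_n-c)\geq0$. Then}
$$\E\big[Z_nf(Q_n-c)\big]=-\frac n{b_n}\,\E\big[u(X_1,\ldots,X_m)D_n\big]+o(1).$$

\proofof{Proposition 3}
The variable $Q_n$ is symmetric in $X_1,\ldots,X_n$, and $Q_n'$ is independent of the centered variable $h(X_1,\ldots,X_m)-\theta$. Hence
\begin{align*}
\E[Z_nf(Q_n-c)]&=\frac n{b_n}\E[(h-\theta)f(Q_n-c)]=-\frac n{b_n}\E[(h-\theta)D_n]\\
&=-\frac n{b_n}\E[uD_n]+\frac n{b_n}\E[(v+\theta)D_n].
\end{align*}
It remains to show that the last term tends to zero.

The function $w\mapsto f(w-c)$ is bounded and Lipschitz, and $w|f'(w-c)|$ is bounded for $w>0$, $w\neq c$. Using the bound on the derivative when $Q_n'\geq Q_n/2$, and the bound on $f$ otherwise, we find that $D_n\leq A(Q_n-Q_n')/Q_n$, where $A$ depends only on $c$ and $\eta$. As $D_n$ is bounded, Proposition 2(ii) shows that $\E D_n$ and $\E D_n^2$ are at most $A'/n$ for some constant $A'$. For any $M>0$, the Cauchy--Schwarz inequality and $b_n\geq\sqrt n$ now give
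$$\frac n{b_n}\E\big[|v+\theta|D_n\big]\leq\frac{A'(M+|\theta|)}{b_n}+\big(A'\,\E v^2\one_{(v>M)}\big)^{1/2}.$$
Let $n\to\infty$ and then $M\to\infty$. \hfill$\square$

\head{Proposition 4} \emph{If $T_n(1)\to_dT$, with $\E|T|<\infty$ and $\E T\geq0$, then}
\begin{equation}\label{small}
G_k(\varepsilon x_k)=o(b_n/n)\qquad\textit{for all }\varepsilon>0\textit{ and }k=1,\ldots,m.
\end{equation}

\proofof{Proposition 4}
We use downward induction on $k$. Fix $k$ and assume (\ref{small}) for all indices $j>k$; for $k=m$ nothing is assumed. Choose $\tau_n\downarrow0$ so slowly that $G_j(\tau_nx_j)=o(b_n/n)$ for all $j>k$. For $y\in\mathbb{R}^m$ define
$$u^*(y)=u(y)\prod_{I\subset\{1,\ldots,m\},\ |I|>k}\one_{(u_{|I|}(y_I)\leq\tau_nx_{|I|})}.$$
This kernel depends on $n$, is symmetric, and satisfies $0\leq u^*\leq u$ and
\begin{equation}\label{ustar}
\E(u-u^*)\leq\sum_{j>k}\binom mjG_j(\tau_nx_j)=o(b_n/n),\qquad u_j^*\leq\tau_nx_j\quad(j>k).
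\end{equation}

Suppose that (\ref{small}) fails for $k$. Then there are $\varepsilon,\delta>0$ such that $G_k(2\varepsilon x_k)\geq2\delta b_n/n$ along a subsequence, to which we restrict $n$. Let
$$\mathcal{A}_n=\{u_k^*(X_1,\ldots,X_k)>\varepsilon x_k\}.$$
On $\{u_k>2\varepsilon x_k\}\setminus\mathcal{A}_n$ we have $u_k\leq2(u_k-u_k^*)$. Therefore, for large $n$,
\begin{equation}\label{mass}
\E[u\one_{\mathcal{A}_n}]=\E[u_k\one_{\mathcal{A}_n}]\geq G_k(2\varepsilon x_k)-2\E(u-u^*)\geq\delta b_n/n.
\end{equation}

\emph{Step 1: on $\mathcal{A}_n$ the first row mean is large.} Let $Y$ be the average of $u^*(X_1,\ldots,X_k,X_I)$ over the $(m-k)$-subsets $I$ of $\{m+1,\ldots,n\}$. Given $X_1,\ldots,X_m$, it is a $U$-statistic of order $m-k$ with mean $\mu=u_k^*(X_1,\ldots,X_k)$; for $k=m$ it equals $\mu$. By (\ref{var}) and (\ref{ustar}), its conditional variance is at most
$$C\sum_{j=1}^{m-k}n^{-j}\,\E\big[(u^*_{k+j})^2\,\big|\,X_1,\ldots,X_k\big]
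\leq C\sum_{j=1}^{m-k}n^{-j}\tau_nx_{k+j}\,\mu\leq C\tau_nx_k\,\mu.$$
On $\mathcal{A}_n$ we have $\mu>\varepsilon x_k$, so by Chebyshev's inequality the conditional probability that $Y\leq\mu/2$ is at most $C\tau_n/\varepsilon$. If instead $Y>\mu/2$, then
$$q_1(u)\geq\binom{n-1}{m-1}^{-1}\binom{n-m}{m-k}Y\geq n^{1-k}Y/C\geq\varepsilon b_n/C.$$
In view of (\ref{increment}), there is thus a constant $\gamma=\gamma(\varepsilon,m)>0$ such that
\begin{equation}\label{visible}
\PP\big(Q_n-Q_n'<2\gamma\,\big|\,X_1,\ldots,X_m\big)\leq C\tau_n/\varepsilon\qquad\text{a.s.\ on }\mathcal{A}_n.
\end{equation}

\emph{Step 2: passage to the limit.} By Proposition 2, we can pass to a further subsequence along which
$$c_n\to c,\qquad(T_n(1),Z_n,Q_n-c)\to_d(T,Z,V).$$
Then also $Q_n'-c\to_dV$. We have $Z_n=T_n(1)J_n/b_n$ whenever $J_n>0$. Hence (\ref{positive}) and Proposition 2(iii) give $V\geq0$ and $Z=mT\sqrt V$ a.s.

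Let $K,\eta>0$, and take $f$ and $D_n$ as in Proposition 3. If $-\gamma<w<K$ and $w'\geq w+2\gamma$, then $w'\geq w^++\gamma$. As $f$ is decreasing and convex on $[0,\infty)$, it follows that
$$f(w)-f(w')\geq f(w^+)-f(w^++\gamma)\geq f(K)-f(K+\gamma).$$
Combining this with (\ref{visible}) and the independence of $Q_n'$ and $X_1,\ldots,X_m$, we obtain on $\mathcal{A}_n$
$$\E[D_n\,|\,X_1,\ldots,X_m]\geq\big(f(K)-f(K+\gamma)\big)\big(\PP(-\gamma<Q_n'-c<K)-C\tau_n/\varepsilon\big).$$
Since $uD_n\geq0$ everywhere, (\ref{mass}) and the portmanteau theorem yield
$$\liminf_n\frac n{b_n}\E[uD_n]\geq\delta\big(f(K)-f(K+\gamma)\big)\PP(V<K).$$
By Proposition 2(i), the negative parts of $Z_nf(Q_n-c)$ are uniformly integrable. Fatou's lemma therefore gives $\E[Zf(V)]\leq\liminf_n\E[Z_nf(Q_n-c)]$. Together with Proposition 3, this proves that for all $K,\eta>0$
\begin{equation}\label{key}
m\,\E\bigg[T\sqrt{\frac V{V+\eta}}\,\bigg]\leq-\delta\bigg(\frac1{\sqrt{K+\eta}}-\frac1{\sqrt{K+\eta+\gamma}}\bigg)\PP(V<K).
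\end{equation}

\emph{Step 3: the contradiction.} First let $K=\eta\downarrow0$. The left side of (\ref{key}) is at least $-m\E|T|$, while the right side would tend to $-\infty$ if $\PP(V=0)>0$. Hence $V>0$ a.s. Now fix $K$ with $\PP(V<K)>0$ and let $\eta\downarrow0$. By dominated convergence,
$$m\,\E T\leq-\delta\big(K^{-1/2}-(K+\gamma)^{-1/2}\big)\PP(V<K)<0,$$
contrary to our assumption. This completes the induction. \hfill$\square$

\medskip
So far $b_n$ may have been determined by any of the terms in (\ref{scale}). Comparing the sample sizes $n$ and $2n$ shows that the first term prevails.

\head{Proposition 5} \emph{Relation} (\ref{small}) \emph{implies} (a).

\proofof{Proposition 5}
Put $\sigma_n=b_n^2/n$. By (\ref{scale}),
$$\sigma_n=H_1(b_n)+r_n,\qquad\text{where}\quad r_n=\sum_{k=2}^mn^{1-k}H_k(x_k(n)).$$
Let $N\in\{2n,2n+1\}$. The definition of $\psi_k$ gives $\psi_k(u;N,3b)\leq\psi_k(u;n,b)$. Hence $b_N\leq3b_n$ and $x_k(N)\leq3^mx_k(n)$. For $x=x_k(n)$, relation (\ref{small}) gives
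$$H_k(3^mx)\leq H_k(x)+3^mxG_k(x)=H_k(x)+o(n^{k-1}\sigma_n).$$
As $N^{1-k}\leq\frac12n^{1-k}$ for $k\geq2$, we conclude that
\begin{equation}\label{contract}
r_N\leq\tfrac12r_n+o(\sigma_n).
\end{equation}

Define $\beta_n$ by $\psi_1(u;n,\beta_n)=1$, and put $s_n=\beta_n^2/n=H_1(\beta_n)$. Then $\sqrt n\leq\beta_n\leq b_n$ and $\beta_n\leq\beta_{n+1}\leq2\beta_n$, and $s_n$ is nondecreasing. By concavity,
$$H_1(b_n)\leq\frac{b_n}{\beta_n}H_1(\beta_n)=\sqrt{\sigma_ns_n}\leq\tfrac12(\sigma_n+s_n),$$
so that $s_n\leq\sigma_n\leq s_n+2r_n$. Thus (\ref{contract}) shows that $y_n=r_n/s_n$ satisfies $y_N\leq(\frac12+o(1))y_n+o(1)$. Given $\varepsilon>0$, we have $y_N\leq\frac34y_{[N/2]}+\varepsilon$ for all large $N$, and iteration gives $\limsup y_N\leq4\varepsilon$. Therefore $y_n\to0$, and $b_n\sim\beta_n$.

For $\beta_n\leq x\leq\beta_{n+1}$ and large $n$, it now follows from (\ref{small}) that
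$$xG_1(x)\leq2\beta_nG_1(b_n/2)=o(s_n)=o(H_1(x)).$$
Since $H_1(x)=\E u_1^2\one_{(u_1\leq x)}+xG_1(x)$ and $x^2\PP(u_1>x)\leq xG_1(x)$, the variable $u_1(X_1)$ satisfies (\ref{levy}), and $n\E u_1^2\one_{(u_1\leq\beta_n)}\sim\beta_n^2$.

If $\E u_1^2<\infty$, then $\tilde h_1=u_1-v_1-\theta$ has a finite positive variance, and both $B_n$ and $\beta_n$ are of exact order $\sqrt n$. If $\E u_1^2=\infty$, then $u_1(X_1)\in DAN$ with norming constants $\beta_n$, and $\beta_n/\sqrt n\to\infty$. Subtracting the square integrable $v_1$ then affects neither the limit nor the norming. In both cases $\tilde h_1(X_1)\in DAN$, and $B_n/b_n$ is bounded away from zero. Hence, by (\ref{small}) and Chebyshev's inequality, for $k\geq2$
$$n^k\,\PP(|h_k|>n^{k-1}B_n)\leq\frac n{B_n}G_k(n^{k-1}B_n)+\frac{n^{2-k}\,\E v^2}{B_n^2}\longrightarrow0,$$
where we used $|h_k|\leq\max(u_k,v_k)$. This proves Proposition 5. \hfill$\square$

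\medskip
Propositions 4 and 5 give the first assertion of Theorem 2. The second then follows from Theorem 1. \hfill$\square$

\proofof{Main Theorem}
In view of Theorems 1 and 2, only (b)$\Rightarrow$(a) under (II) remains. By (\ref{fourthirds}), Proposition 1 applies with $a_n=\sqrt n$. Together with (\ref{positive}) it gives
$$T_n(1)=\frac{t_n+o_P(1)}{1+o_P(1)},\qquad\text{where}\quad t_n=\frac{\sum_{i=1}^n\tilde h_1(X_i)}{J_n(\tilde h_1)}$$
is Student's statistic of the $\tilde h_1(X_i)$. So (b) and Theorem A imply that $\tilde h_1(X_1)\in DAN$, and (\ref{tail}) follows from (\ref{fourthirds}). \hfill$\square$

\proofof{Corollary 1}
The positive half of (i) follows from Theorem 1 and (\ref{fourthirds}). The negative half is shown in the Example below. For (ii), the Main Theorem gives (a). The claim then follows from (\ref{rv}) for $k\geq2$, and for $k=1$ from the fact that variables in $DAN$ have all moments of order less than $2$. \hfill$\square$

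\proofof{Theorem 3}
It is enough to take $m=2$, since replacing $h$ by $\sum_{i<j\leq m}h(y_i,y_j)$ multiplies $U_n$ and $J_n$ by $\binom m2$, and $\tilde h_1$ by $m-1$. Our projection will have atoms that are too heavy for $DAN$. Each atom is cut into many pieces, and a piece affects $U_n$ only after a rare partner has entered the sample. The partners arrive at different scales of $n$, so the effective variance grows slowly.

For $l\geq4$ and $j=[\sqrt l\,]$ put
$$M_l=2^{j^2/2},\qquad w_l=2^j/j,\qquad p_l=w_l/M_l^2,\qquad\Lambda_l=w_4+\cdots+w_l,$$
and let $M_0=0$. Each $j$ corresponds to $2j+1$ values of $l$. Hence $\sum p_l<1$, $\sum p_lM_l<\infty$, and $2^j\leq\Lambda_l\leq6\cdot2^j$ for $j\geq3$. Also, $w_l\geq1$ is nondecreasing.

Let $X_i$ encode a pair $(\xi_i,\zeta_i)$ of independent integer-valued variables. Here $\PP(\xi_i=l)=p_l$ for $l\geq4$, with the remaining mass at $0$, and $\PP(\zeta_i=l)=2^{-l}$ for $l\geq1$. For $L\leq\infty$ define
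$$\varphi^L(X_1,X_2)=\sum_{4\leq l\leq L}M_l\big(\one_{(\xi_1=l)}-p_l\big)\,2^l\one_{(\zeta_2=l)},$$
a sum with at most one nonzero term. Let $h^L(x,y)=\varphi^L(x,y)+\varphi^L(y,x)$ and $h=h^\infty$.

\emph{Moments.} We have $M_l=2^{l/2+O(\sqrt l)}$ and $p_l=2^{-l+O(\sqrt l)}$. For $p\geq1$ this gives
\begin{align*}
\E|\varphi^\infty|^p&\leq\sum_l2^{l(p-1)}\,2p_lM_l^p=\sum_l2^{l(3p/2-2)+O(\sqrt l)},\\
\E\big((\varphi^\infty)^-\big)^p&\leq\sum_l2^{-l}(2^lp_lM_l)^p=\sum_l2^{l(p/2-1)+O(\sqrt l)}.
\end{align*}
The first series converges for $p<\frac43$ and the second for $p<2$, as required.

\emph{The projection.} Every $h^L$ has mean zero, and its first projection is
$$g^L(X_1)=M_{\xi_1}\one_{(\xi_1\leq L)}-\E M_{\xi_1}\one_{(\xi_1\leq L)}.$$
In particular $h$ is non-degenerate. At $x=2^{j^2/2-1}$, $j\geq3$, we have
$$x^2\,\PP(M_{\xi_1}>x)\geq2^{j-1},\qquad\E M_{\xi_1}^2\one_{(M_{\xi_1}\leq x)}\leq6\cdot2^j.$$
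So (\ref{levy}) fails for $M_{\xi_1}$, and $\tilde h_1(X_1)=M_{\xi_1}-\E M_{\xi_1}\notin DAN$.

\emph{The Studentized process.} Let $S=[\log_2n]$. Choose integers $d=d(n)\to\infty$ with $2^d=o(\sqrt S)$, and put $L=S+d$. Then
\begin{equation}\label{gain}
2^Lw_L\leq n2^d\Lambda_L/[\sqrt L\,]=o(n\Lambda_L).
\end{equation}
We have $\Var g^L\sim\Lambda_L$ and, by (\ref{gain}), $\sup|g^L|\leq2^{L/2}+O(1)=o(\sqrt{n\Lambda_L})$. The invariance principle for triangular arrays under Lindeberg's condition, and Chebyshev's inequality, give
\begin{equation}\label{array}
\frac1{\sqrt{n\Lambda_L}}\sum_{i=1}^{[nt]}g^L(X_i)\to_dW(t)\ \text{ on }(D[0,1],\rho),\qquad\frac{J_n(g^L)}{\sqrt{n\Lambda_L}}\to_P1.
\end{equation}

For $1\leq s\leq S$ let $L_s=\lceil(s+S)/2\rceil+d$, so that $L_S=L$. Let $\Omega_n$ be the event that, for every such $s$, $\zeta_i\leq L_s$ for all $i<2^{s+1}$. Then
$$\PP(\Omega_n^c)\leq\sum_{s=1}^S2^{s+1-L_s}=O(2^{-d})\longrightarrow0.$$
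On $\Omega_n$, for $2^s\leq N<2^{s+1}$, we have $U_N=U_N(h^{L_s})$ and hence
$$NU_N-2\sum_{i=1}^Ng^L(X_i)=2\sum_{i=1}^N(g^{L_s}-g^L)(X_i)+NU_N(\pi_2h^{L_s}).$$
Here $\Var(g^{L_s}-g^L)\leq(S-s)w_L$ and
$$\E(\pi_2h^{L_s})^2\leq4\E(\varphi^{L_s})^2\leq4\sum_{l\leq L_s}2^lw_l\leq8\cdot2^{L_s}w_L.$$
On each block we apply Doob's $L^2$ inequality to the partial sums and to the reverse martingale $U_N(\pi_2h^{L_s})$. Summing over the blocks, we get
$$\E\Big[\one_{\Omega_n}\max_{2\leq N\leq n}\Big(NU_N-2\sum_{i=1}^Ng^L(X_i)\Big)^2\Big]
\leq Cw_L\sum_{s=1}^S\big(2^s(S-s)+2^{L_s}\big)\leq C2^Lw_L.$$
On $\Omega_n$ we also have $J_n=J_n(h^L)$, so $|J_n-2J_n(g^L)|\leq J_n(\pi_2h^L)$ by (\ref{triangle}). By (\ref{ltwo}), $\E J_n^2(\pi_2h^L)\leq C2^Lw_L$. In view of (\ref{gain}), the errors in the numerator and in the denominator are both $o_P(\sqrt{n\Lambda_L})$. Thus (\ref{array}) yields (c), and with it (b). \hfill$\square$

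\head{Example} Let the $X_i$ be uniform on $[0,1]$, let $0<a<m-1$, and take
$$h(y_1,\ldots,y_m)=\big(\max_iy_i-\min_iy_i\big)^{-a}.$$
For $m=2$, the parameter $\theta$ is a Riesz energy. We show that (b), (c) and (d) hold if and only if
\begin{equation}\label{critical}
a<m-\frac32+\frac1{2m}.
\end{equation}

Let $R_k$ be the range of $X_1,\ldots,X_k$. For $k\geq2$ we have $\PP(R_k<s)\sim ks^{k-1}$ as $s\downarrow0$. For all $k\geq1$,
$$h_k=1+a\int_0^1s^{-a-1}\,\PP(R_m<s\,|\,X_1,\ldots,X_k)\,ds\leq1+C\int_{R_k}^1s^{m-k-a-1}\,ds.$$
Thus $h_1$ is bounded and continuous. It is not constant, because $\PP(R_m<s\,|\,X_1=y)$ equals $s^{m-1}$ at $y=0$ and is larger at $y=\frac12$ for $0<s<1$. So $B_n$ is of exact order $\sqrt n$.

Let $k\geq2$. If $a\leq m-k$, then $h_k$ has moments of all orders. Otherwise $\PP(h_k>x)=O(x^{-(k-1)/(a-m+k)})$. Hence the $k$th condition in (\ref{tail}) holds when $a<m-\frac32+\frac1{2k}$. For $k=m$ this inequality is also necessary, because $\PP(h>x)\sim mx^{-(m-1)/a}$. The Main Theorem now gives the criterion (\ref{critical}). For $m=2$ it reads $a<\frac34$, whereas Theorem B covers $a<\frac35$.

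Here $\E h^p<\infty$ exactly when $p<(m-1)/a$, and this bound decreases to $2m/(2m-1)$ as $a$ increases to its critical value. The exponent in Corollary 1(ii) for $k=m$ therefore cannot be raised.

Finally, let $2\leq j\leq m$. Take the above kernel of order $j$ at its critical value $a=j-\frac32+\frac1{2j}$, and sum it over the $j$-subsets of $m$ variables. By the same tail bounds, the resulting positive kernel has a bounded non-constant projection and violates (\ref{tail}) for $k=j$ only. By Theorem 2, (b) fails for it. For $j=2$ this kernel has all moments of order less than $\frac43$, which completes the proof of Corollary 1(i).

\section*{Appendix: Proof of Proposition 2}

(i) By Lemma 1, (\ref{triangle}) and (\ref{scale}),
\begin{equation}\label{ubound}
n\,\E|U_n(u)-\E u|+\E J_n(u)\leq Cb_n.
\end{equation}
By (\ref{var}) and $b_n^2\geq n$, we have $n^2\Var U_n(v)\leq Cb_n^2\E v^2$. So $\E|Z_n|$ is bounded. For the negative part, set
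$$u^\circ(y)=u(y)\prod_{\emptyset\neq I\subset\{1,\ldots,m\}}\one_{(u_{|I|}(y_I)\leq x_{|I|})}.$$
Then $u_k^\circ\leq\min(u_k,x_k)$, and so $\E(u_k^\circ)^2\leq H_k(x_k)$. From (\ref{var}) and (\ref{apriori}) we get
$$n^2\Var U_n(u^\circ)\leq Cb_n^2,\qquad\E(u-u^\circ)\leq\sum_{k=1}^m\binom mkG_k(x_k)\leq2^mb_n/n.$$
Since $u\geq u^\circ$,
$$Z_n\geq\frac n{b_n}\big(U_n(u^\circ)-\E u^\circ\big)-\frac n{b_n}\big(U_n(v)-\E v\big)-2^m,$$
and the right side is bounded in $L^2$.

\medskip\noindent
(ii) By (\ref{jack}), $b_n^2Q_n\leq J_n^2(u)+nU_n^2(u)$. This is $O_P(b_n^2)$, by (\ref{ubound}) and because $U_n(u)\to_P\E u$. Let $S_j$ be the sum of those terms of $Q_n$ in (\ref{Q}) for which $j\in I\cup I'$. Since $|I\cup I'|\leq2m-1$, we have $\sum_{j=1}^nS_j\leq2mQ_n$. By symmetry, $\E(S_j/Q_n)\leq2m/n$. The claim follows from $Q_n-Q_n'\leq S_1+\cdots+S_m$.

\medskip\noindent
(iii) We have $\sum_i(q_i(h)-U_n)^2=\sum_i(q_i(u)-q_i(v))^2-nU_n^2$. By (\ref{rows}) with $p=2$, $n^{-1}\sum_i(q_i(v)-v_1(X_i))^2\to_P0$. The Cauchy--Schwarz inequality, part (ii), the law of large numbers and $b_n^2\geq n$ then give
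\begin{equation}\label{expand}
b_n^{-2}\sum_{i=1}^n(q_i(h)-U_n)^2=Q_n-2\Gamma_n+\frac n{b_n^2}\big(\E v_1^2-\theta^2\big)+o_P(1),
\end{equation}
where $\Gamma_n=b_n^{-2}\sum_iq_i(u)v_1(X_i)=O_P(1)$. For fixed $M$, (\ref{rows}) with $p=1$ shows that
$$\frac1n\sum_{i=1}^nq_i(u)\min(v_1(X_i),M)-\E\,u_1\min(v_1,M)\to_P0.$$
This remains true for $M=M_n$ tending to infinity slowly enough. Replacing $v_1$ by $\min(v_1,M_n)$ changes $\Gamma_n$ by at most
$$Q_n^{1/2}\Big(\frac1n\sum_{i=1}^nv_1^2(X_i)\one_{(v_1(X_i)>M_n)}\Big)^{1/2}=o_P(1).$$
So $\Gamma_n$ differs by $o_P(1)$ from a sequence of constants, which is bounded because $\Gamma_n$ is tight. Thus (\ref{expand}) has the form $Q_n-c_n+o_P(1)$ with bounded $c_n$. By (\ref{jack}), $J_n^2/(m^2b_n^2)$ is $1+O(1/n)$ times this tight quantity. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{arv} Arvesen, J. N. (1969). Jackknifing $U$-statistics. \emph{Ann. Math. Statist.} \textbf{40}, 2076--2100.
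\bibitem{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities.} Oxford University Press.
\bibitem{cs3} Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, Q. (2003). Donsker's theorem for self-normalized partial sums processes. \emph{Ann. Probab.} \textbf{31}, 1228--1240.
\bibitem{cs4} Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, Q. (2004). On weighted approximations and strong limit theorems for self-normalized partial sums processes. In \emph{Asymptotic Methods in Stochastics}, Fields Inst. Commun. \textbf{44}, 489--521.
\bibitem{cs8} Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, Q. (2008). Asymptotics of Studentized $U$-type processes for changepoint problems. \emph{Acta Math. Hungar.} \textbf{121}, 333--357.
\bibitem{fel} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, New York.
\bibitem{ggm} Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} \textbf{25}, 1514--1531.
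\bibitem{gz} Gin\'e, E. and Zinn, J. (1992). Marcinkiewicz type laws of large numbers and convergence of moments for $U$-statistics. In \emph{Probability in Banach Spaces} \textbf{8}, 273--291. Birkh\"auser, Boston.
\bibitem{gr} Goldstein, L. and Rinott, Y. (1996). Multivariate normal approximations by Stein's method and size bias couplings. \emph{J. Appl. Probab.} \textbf{33}, 1--17.
\bibitem{jlwz} Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). Optimal normal approximation for symmetric statistics. arXiv:2610.02724.
\bibitem{kla} Klass, M. J. (1980). Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. \emph{Ann. Probab.} \textbf{8}, 350--367.
\bibitem{kn} Klass, M. J. and Nowicki, K. (1997). Order of magnitude bounds for expectations of $\Delta_2$-functions of nonnegative random bilinear forms and generalized $U$-statistics. \emph{Ann. Probab.} \textbf{25}, 1471--1501.
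\bibitem{kb} Koroljuk, V. S. and Borovskich, Yu. V. (1994). \emph{Theory of $U$-Statistics.} Kluwer, Dordrecht.
\bibitem{lz} Lata{\l}a, R. and Zinn, J. (2000). Necessary and sufficient conditions for the strong law of large numbers for $U$-statistics. \emph{Ann. Probab.} \textbf{28}, 1908--1924.
\bibitem{llssx} Li, X., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.
\bibitem{mil} Miller, R. G. Jr. and Sen, P. K. (1972). Weak convergence of $U$-statistics and von Mises' differentiable statistical functions. \emph{Ann. Math. Statist.} \textbf{43}, 31--41.
\bibitem{nas0} Nasari, M. M. (2009). On weak approximations of $U$-statistics. \emph{Statist. Probab. Lett.} \textbf{79}, 1528--1535.
\bibitem{nas} Nasari, M. M. (2009). Studentized processes of $U$-statistics. arXiv:0906.5101.
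\bibitem{wz} Wang, S. and Zhou, W. (2026). Hotelling's $T^2$ and the generalized domain of attraction of the normal law. arXiv:2611.14977.
\bibitem{zha} Zhang, C.-H. (1999). Sub-Bernoulli functions, moment inequalities and strong laws for nonnegative and symmetrized $U$-statistics. \emph{Ann. Probab.} \textbf{27}, 432--453.
\end{thebibliography}
\end{document}
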